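# ONE ELLIPSOID FOR EVERY SUBSPACE: A SHORT PROOF OF THE SPSC REGRET BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a piecewise-stationary low-rank bandit, the reward parameter stays in an $r$-dimensional subspace of $\mathbb R^d$ during each of $K$ segments. The SPSC algorithm learns this subspace from paid probes and runs optimistic ridge regression inside it. The main theorem of Anonymous (2027) bounds its costed dynamic regret by $\widetilde{\mathcal O}(r\sqrt{KT}+(rd)^{1/3}K^{1/3}T^{2/3})$ for horizons $T$ above a threshold. We give a short, self-contained proof for the same algorithm, tuning and assumptions. **(i) One vector.** The learned subspace only has to capture the mean reward vector. A scalar Chernoff bound, a net and Weyl's inequality show that it does. **(ii) One ellipsoid.** SPSC's estimate is a projection of the ordinary ridge estimate in $\mathbb R^d$, so a single confidence ellipsoid covers every basis at once. **(iii) One sum.** Working in $\mathbb R^d$ costs no more, in order of magnitude, than learning the subspace already does. The proof therefore gives the bound without its $r\sqrt{KT}$ term, in an explicit form valid at every horizon.

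## 1 INTRODUCTION

A recommender may describe its items by many features while its rewards depend on a few directions that change over time. Anonymous (2027), which we call *the original paper*, models this by rewards

$$y_t=x_t^\top\theta_t+\varepsilon_t,\qquad \theta_t=B_k^\star w_t,$$

with an unknown basis $B_k^\star\in\mathbb R^{d\times r}$ on segment $k$. Its algorithm, Single-Play Subspace-Calibrated Optimism (SPSC), re-estimates the basis after every probe. Its main regret guarantee, Theorem 4.1 there, is our subject.

The changing basis complicates the analysis. SPSC projects old actions onto a basis computed later, so the projected noise is not a martingale in the natural filtration. The original proof conditions on all probe data and then applies an $r$-dimensional self-normalized bound for each basis and each window start.

None of this is needed. After $j$ probes, the bound on the subspace error is already of order $\sqrt{d/j}$. A regression error of order $\sqrt{d/n}$ after $n$ actions is therefore affordable. We control the noise once in $\mathbb R^d$, where no basis appears, and pass to the learned subspace by linear algebra.

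**Related work.** *The existing analyses of SPSC work in the learned coordinates.* This holds for the original paper and for the preprint of the same title (Khosravi & Huo, 2026), which treats a variant of the algorithm under different assumptions. We know of no other proof. *Other projected bandits meet the same obstacle.* Lale et al. (2019) re-project past actions onto an updated basis. Dasarathy et al. (2026) point out the resulting loss of martingale structure and freeze the basis within epochs. *The tools used here are classical.* Appendix A credits each of them, along with the steps we keep from the original paper.

**Contributions.**

- **What must the probes recover? (§2, Lemma 2.1).** They need only capture the mean vector. We bound the part of it that is missed by one formula, valid from zero probes onward.
- **How does a random basis affect the regression? (§3, Lemmas 3.1 and 3.2).** It acts through a contraction, so it never enters the probabilistic analysis of the regression.
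- **Is anything lost? (§4, Theorem 4.1).** No. The original theorem follows with its dependence on $\kappa_z$ and $\lambda_{\min}$ and with no larger threshold.

Table 1: **The two proofs.** Some of the original results also serve extensions that we do not treat (§5).

| Step | Original paper | This paper |
|---|---|---|
| Probe concentration | inverse moment operator, matrix Freedman inequality | scalar Chernoff bound on a net |
| Subspace error | effective rank, Davis–Kahan theorem | Weyl's inequality and $\mu\mu^\top\preceq M^2/\lambda_{\min}$ |
| Regression noise | conditioning on all probes, one bound per basis | one Gaussian integral, with no basis |
| Regression error | separate bias, ridge, noise and width estimates | one projection |
| Summation | burn-in terms, short-segment charge, threshold | one sum |
| Numbered results | fourteen (B.2–B.10, B.15–B.19) | three lemmas and the theorem |

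## 2 SETTING AND PROBE-BASED IDENTIFICATION

**Model.** The rounds $1,\dots,T$ are divided into intervals $\mathcal I_1,\dots,\mathcal I_K$ of lengths $\ell_k$. A set $\mathcal T_{\rm probe}$ of probe rounds is fixed in advance, with $m_k\ge1$ of them in $\mathcal I_k$. On a probe round the learner pays $c\ge0$ and plays $x_t=u_t$, uniform on the sphere of radius $\sqrt d$. On any other round, an *exploitation round*, it plays $x_t\in\mathcal A_t$. All actions have norm at most $R$. In both cases it observes $y_t=x_t^\top\theta_t+\varepsilon_t$.

Let $\mathbb E_t$ condition on the earlier plays and rewards, and also on $x_t$ if $t$ is an exploitation round. We use three properties, for $t\in\mathcal I_k$.

- **(M1)** The moments $\mathbb E_t\theta_t=\mu_k$ and $\mathbb E_t\theta_t\theta_t^\top=M_k$ are nonrandom, $\|\theta_t\|\le S$, and $\|\theta_t-\mu_k\|\le S_\Delta$. The matrix $M_k$ has rank at most $r$, and its nonzero eigenvalues are at least $\lambda_{\min}\in(0,S^2]$.
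- **(M2)** $\mathbb E_te^{a\varepsilon_t}\le e^{a^2\sigma_\varepsilon^2/2}$ for all real $a$.
- **(M3)** A probe $u_t$ is independent of the history and $(\theta_t,\varepsilon_t)$ taken together.

The assumptions of the original theorem imply these, with $R=R_{\mathcal A}$ and $S=S_w$. There $w_t=\bar a_k+\eta_{t-1}$ for a fresh centered innovation of covariance $\Sigma_{\eta,k}$. Thus $\mu_k=B_k^\star\bar a_k$ and $M_k=B_k^\star(\bar a_k\bar a_k^\top+\Sigma_{\eta,k})B_k^{\star\top}$, whose trace is at most $S^2$. The noise may be correlated with $\theta_t$, and its variance may be unknown and may vary with $t$.

**Costed regret.** The quantity to bound is

$$\mathrm{DynReg}^{(c)}_T=\sum_{k=1}^K\sum_{t\in\mathcal I_k}\Big(\max_{x\in\mathcal A_t}x^\top\mu_k-x_t^\top\mu_k\Big)+c\,|\mathcal T_{\rm probe}|.$$

**Subspace estimator.** Fix any centering $\widehat\sigma^2\ge0$ and put $\psi_t=y_t^2-\widehat\sigma^2$. Written out, SPSC's lifted probe sample is

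$$G_t=\psi_t\Big(\tfrac{d+2}{2d}\,u_tu_t^\top-\tfrac12I\Big).$$

Let $P_{k,j}$ project onto the top $r$ eigenvectors of the average of the first $j$ samples of segment $k$, with ties broken arbitrarily. Let $P_{k,0}$ project onto whichever basis is in use when the segment starts.

**Lemma 2.1 (The probes capture the mean).** *Let $\nu=S^2+\sigma_\varepsilon^2+\widehat\sigma^2$ and $L\ge\log(9dT)$. With probability at least $1-4|\mathcal T_{\rm probe}|e^{-L}$, for all $k$ and all $0\le j\le m_k$,*

$$\|(I-P_{k,j})\mu_k\|\le\frac{\Gamma}{\sqrt{j+1}},\qquad \Gamma:=168\,\nu\sqrt{dL^3/\lambda_{\min}}.$$

The proof is in App. B.2.

## 3 ALGORITHM

**SPSC with known boundaries.** We analyze Algorithm 1 of the original paper unchanged. It has a ridge parameter $\lambda>0$ and, as in the original theorem, a window length $W\ge\max_k\ell_k$. The window $\mathcal W_t$ is then the set of all earlier exploitation rounds of the current segment, which is nonrandom. Put

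$$V_t=\lambda I_d+\sum_{i\in\mathcal W_t}x_ix_i^\top,\qquad \|v\|_V=\sqrt{v^\top Vv}.$$

> **Algorithm 1 (SPSC; Anonymous, 2027).** In each segment $k$:
>
> 1. On the $j$-th probe round, play $u_t$ and set $U\in\mathbb R^{d\times r}$ to an orthonormal basis with $UU^\top=P_{k,j}$.
> 2. On an exploitation round, compute $\widetilde V_t=U^\top V_tU$ and $\widehat\theta_t=U\widetilde V_t^{-1}U^\top\sum_{i\in\mathcal W_t}x_iy_i$. Play a maximizer over $\mathcal A_t$ of $x^\top\widehat\theta_t+\beta\,\|U^\top x\|_{\widetilde V_t^{-1}}$.

With $\sigma_{\rm eff}=\sigma_\varepsilon+RS_\Delta$ and $\delta\in(0,1)$, the radius is

$$\beta=\sigma_{\rm eff}\sqrt{r\log\big(1+WR^2/(\lambda r)\big)+2\log(2KT^2/\delta)}+\sqrt\lambda\,S.$$

From now on we fix

$$L=\log\frac{9dT(1+WR^2/\lambda)}{\delta},\qquad \bar\beta=3\sigma_{\rm eff}\sqrt{dL}+\sqrt\lambda\,S.$$

The first radicand in $\beta$ is at most $dL+6L$, so $0\le\beta\le\bar\beta$. We use nothing else about $\beta$.

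**The ambient estimate.** The analysis rests on the ridge estimate $\widetilde\theta_t=V_t^{-1}\sum_{i\in\mathcal W_t}x_iy_i$ in $\mathbb R^d$, which SPSC never computes. It satisfies the standard confidence bound, which we reprove in App. B.3.

**Lemma 3.1 (One ellipsoid).** *For each exploitation round $t\in\mathcal I_k$, with probability at least $1-e^{-L}$, we have $\|\widetilde\theta_t-\mu_k\|_{V_t}\le\bar\beta$.*

SPSC's estimate $\widehat\theta_t$ is the point of $\mathrm{range}(U)$ nearest to $\widetilde\theta_t$ in the norm $\|\cdot\|_{V_t}$. This gives a deterministic bound for one round (App. B.4).

**Lemma 3.2 (Every subspace).** *Let $t\in\mathcal I_k$ be an exploitation round with $n=|\mathcal W_t|\ge1$, played with any orthonormal $U$. Suppose that $\|\widetilde\theta_t-\mu_k\|_{V_t}\le\bar\beta$ and that $\widetilde V_t\succeq(\lambda+\rho n)I_r$ for some $\rho>0$. Then*

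$$\max_{x\in\mathcal A_t}x^\top\mu_k-x_t^\top\mu_k\le\frac R{\sqrt\rho}\Big(\frac{3\bar\beta}{\sqrt n}+4R\,\|(I-UU^\top)\mu_k\|\Big).$$

## 4 REGRET GUARANTEES

**Assumptions.** Besides (M1)–(M3), we use the two remaining conditions of the original theorem.

- **(B)** For every $k$ and $0\le j\le m_k$, the number of exploitation rounds of segment $k$ preceded by exactly $j$ of its probes is at most $a_0\lceil\ell_k/m_k\rceil$.
- **(WC)** $\widetilde V_t\succeq(\lambda+\rho_z|\mathcal W_t|)I_r$ on every exploitation round with $|\mathcal W_t|\ge n_0$, where $\rho_z>0$ and $n_0\ge1$ is an integer.

Write $\kappa_z=\rho_zr/R^2\in(0,1]$. The symbol $\widetilde{\mathcal O}$ hides logarithms and constants that depend only on $R,S,S_\Delta,\sigma_\varepsilon,\widehat\sigma^2,\lambda,c$ and $a_0$.

**Theorem 4.1 (Costed dynamic regret of SPSC).** *Under these assumptions, run Algorithm 1 with $W\ge\max_k\ell_k$ and $m_k=\min\{\ell_k,\lceil c_0\ell_k^{2/3}\rceil\}$, for any $c_0>0$. Put*

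$$A=RS+c,\qquad B=\sqrt{r/\kappa_z}\,\big(6\bar\beta+16a_0R\Gamma\big).$$

*For every $T$, with probability at least $1-\delta$,*

$$\mathrm{DynReg}^{(c)}_T\le\Big(Ac_0+\frac B{\sqrt{c_0}}\Big)K^{1/3}T^{2/3}+(A+2RSn_0)K+S\sqrt{2TL}.\tag{1}$$

*In particular, for the $c_0$ of the original paper and every $T$ at or above its threshold $T_0$,*

$$\mathrm{DynReg}^{(c)}_T\le\widetilde{\mathcal O}\bigg(\Big(\frac{rd}{\lambda_{\min}^2\kappa_z}\Big)^{1/3}K^{1/3}T^{2/3}\bigg).\tag{2}$$

The proof is in App. B.5.

**Reading the bound.** The original bound is the right side of (2) plus $\widetilde{\mathcal O}(r\sqrt{KT/\kappa_z})$, so (2) implies it. The threshold serves only to absorb the $n_0$ rounds per segment that (WC) exempts. If the hidden constant may depend on $n_0$, then (2) holds for all $T$.

The high-probability event does not involve (WC). If (WC) holds only on some runs, (1) holds on each run in that event that satisfies it.

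**Choice of $c_0$.** Since $B=\widetilde{\mathcal O}(\sqrt{rd/(\lambda_{\min}\kappa_z)})$, taking $c_0=(B/A)^{2/3}$ instead improves the leading term's factor $\lambda_{\min}^{-2/3}$ to $\lambda_{\min}^{-1/3}$.

## 5 CONCLUSION

The regret theorem for SPSC needs no $r$-dimensional concentration bound. One ambient ellipsoid suffices, because learning the subspace already costs a factor $\sqrt d$. The rank enters through the eigenvalues of $M_k$ and through (WC).

**Limitations.** We do not reprove the original paper's impossibility results or its extensions to drifting means and unknown boundaries. For windows much shorter than the segments, which its Corollary 4.2 allows and its Theorem 4.1 does not, the ambient radius would give $\sqrt{rd}\,T/\sqrt W$ in place of $rT/\sqrt W$.

## A RELATED WORK IN DETAIL

**Steps kept from the original paper.** The model, the algorithm and the theorem being reproved are due to Anonymous (2027). We also keep its moment identity, in the scalar form (5), its truncation of the probe statistic, and its use of (WC) to control every action. The final sum follows it in grouping rounds by probe count and balancing $m$ against $\ell/\sqrt m$.

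**Spectral estimation.** The net argument is standard (Vershynin, 2010) and is combined with truncation in phase retrieval (Candès et al., 2015). That low-rank approximation is stable without an eigengap is also well known (Drineas & Ipsen, 2018).

**Regression in a subspace.** Lemma 3.1 is a fixed-time form of the ellipsoid of Abbasi-Yadkori et al. (2011), proved by the method of mixtures (de la Peña et al., 2004). The projection step in Lemma 3.2 is the argument behind Céa's lemma for Galerkin methods (Céa, 1964). Maillard & Munos (2009) compare regression in a random subspace with ambient regression, and Lale et al. (2019) keep an ambient ellipsoid inside their algorithm as a safeguard. Bounding regret by the Euclidean error of a well-conditioned regression is familiar from greedy bandits (Bastani et al., 2017).

Our contribution is the observation that SPSC can afford the ambient radius, which lets these elementary steps replace the projected analysis.

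## B PROOFS

We record two preliminary facts, prove the three lemmas in order, and then sum. Matrix norms are operator norms.

### B.1 Preliminaries

**Chernoff bound.** Suppose that $X_t$ is determined by the plays and rewards through round $t$, and that $\mathbb E_te^{X_t}\le1$. For a sum over any fixed set of rounds, successive conditioning and Markov's inequality give

$$\mathbb Ee^{\sum X_t}\le1,\qquad \Pr\Big(\sum X_t>z\Big)\le e^{-z}.\tag{3}$$

**Sphere moments.** A standard Gaussian vector is $\zeta u$, where $u$ is a probe and $\zeta\ge0$ is independent of $u$, with $d\zeta^2\sim\chi_d^2$. We have $\mathbb E\zeta^2=1$, $\mathbb E\zeta^4=(d+2)/d$, and $\mathbb E\zeta^{2p}\ge1$ for integers $p\ge1$. Odd moments of $u$ vanish. Dividing the Gaussian moments by those of $\zeta$ gives $\mathbb Euu^\top=I$ and, for fixed $\theta$ and unit $v$,

$$\begin{gathered}\mathbb E(u^\top v)^{2p}\le(2p-1)!!\le2^pp!,\qquad \mathbb Ee^{u^\top\theta}\le e^{\|\theta\|^2/2},\\ \mathbb E(u^\top\theta)^2(u^\top v)^2=\tfrac d{d+2}\big(\|\theta\|^2+2(\theta^\top v)^2\big).\end{gathered}\tag{4}$$

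### B.2 Proof of Lemma 2.1

Fix a segment, drop the index $k$, and number its probes $i=1,2,\dots$. Fix $j$, and put $P=P_{k,j}$, $b=2\nu L$ and $D=2dL$. If $j<D$, the claim holds because $\Gamma/\sqrt{j+1}\ge\nu/\sqrt{\lambda_{\min}}\ge S\ge\|\mu\|$. So let $j\ge D$.

*The mean.* Expand $y_i^2$ and integrate over $u_i$ first, using (M3) and (4). The cross term is odd in $u_i$ and vanishes. For every unit $v$,

$$\mathbb E_i\big[\psi_i(u_i^\top v)^2\big]=\alpha_i+\gamma\,v^\top Mv,\qquad \gamma=\tfrac{2d}{d+2}\ge\tfrac23,\tag{5}$$

where $\alpha_i=\frac d{d+2}\operatorname{tr}M+\mathbb E_i\varepsilon_i^2-\widehat\sigma^2$ does not depend on $v$. Define

$$H=\frac1j\sum_{i\le j}\big(\psi_iu_iu_i^\top-\alpha_iI\big),\qquad E=H-\gamma M.$$

The average of the $G_i$ is a positive multiple of $H$ plus a multiple of $I$. Hence $P$ projects onto the top $r$ eigenvectors of $H$.

*One vector.* The matrix $M$ is positive semidefinite of rank at most $r$. By Weyl's inequality, every eigenvalue of $H$ after the first $r$ has absolute value at most $\|E\|$. Thus $\|(I-P)H\|\le\|E\|$, and so $\gamma\|(I-P)M\|\le2\|E\|$.

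By (M1), $\mu\mu^\top\preceq M\preceq M^2/\lambda_{\min}$. Multiplying by $I-P$ on the left and right and taking norms gives

$$\|(I-P)\mu\|\le\frac{\|(I-P)M\|}{\sqrt{\lambda_{\min}}}\le\frac{3\|E\|}{\sqrt{\lambda_{\min}}}.\tag{6}$$

*One direction.* Integrating over $u_i$ first again, (4) and (M2) give $\mathbb E_ie^{ay_i}\le e^{a^2\nu/2}$. Hence $\Pr_i(\psi_i>z)\le2e^{-z/(2\nu)}$ for $z\ge0$, which is $2e^{-L}$ at $z=b$.

Fix a unit $v$ and let $Z_i=\min(\psi_i/b,1)\,(u_i^\top v)^2$. Since $(u_i^\top v)^2\le d$, the clipped mean $b\,\mathbb E_iZ_i$ differs from (5) by at most

$$d\int_b^\infty2e^{-z/(2\nu)}\,dz=4d\nu e^{-L}\le\nu/T\le b\sqrt{D/j}.\tag{7}$$

Also $|Z_i|\le(u_i^\top v)^2$, because $\psi_i\ge-\widehat\sigma^2\ge-b$. So for $|\eta|\le1/4$, (4) gives

$$\mathbb E_ie^{\eta Z_i}\le1+\eta\,\mathbb E_iZ_i+\sum_{p\ge2}(2|\eta|)^p\le\exp\big(\eta\,\mathbb E_iZ_i+8\eta^2\big).$$

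Apply (3) to $X_i=\eta(Z_i-\mathbb E_iZ_i)-8\eta^2$, with $\eta=\pm\frac14\sqrt{D/j}$ and $z=D$. Except with probability $2e^{-D}$,

$$\Big|\frac1j\sum_{i\le j}(Z_i-\mathbb E_iZ_i)\Big|\le6\sqrt{D/j}.\tag{8}$$

*All directions.* Let $\mathcal N$ be a maximal $\frac14$-separated set of unit vectors. Comparing volumes gives $|\mathcal N|\le9^d$. Moving a unit vector $v$ to its nearest point of $\mathcal N$ changes $v^\top Ev$ by at most $\|E\|/2$, so $\|E\|\le2\max_{v\in\mathcal N}|v^\top Ev|$.

The bound (8) holds on all of $\mathcal N$ except with probability $2\cdot9^de^{-D}\le2e^{-L}$. If it does, and no $\psi_i$ exceeds $b$, then (5), (7) and (8) give $\|E\|\le14b\sqrt{D/j}$. By (6) and $j+1\le2j$,

$$\|(I-P)\mu\|\le42\,b\sqrt{\frac{D}{j\lambda_{\min}}}\le\frac\Gamma{\sqrt{j+1}}.$$

Each probe accounts for two bad events of probability at most $2e^{-L}$: its $\psi_i$ exceeds $b$, or (8) fails on $\mathcal N$ for the prefix ending at it. A union bound completes the proof. $\square$

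### B.3 Proof of Lemma 3.1

Drop the indices $t$ and $k$. For $i\in\mathcal W$, the residual $y_i-x_i^\top\mu$ is $\varepsilon_i$ plus a conditionally centered term bounded by $RS_\Delta$. By Hoeffding's lemma and Hölder's inequality, it equals $\sigma_{\rm eff}\xi_i$ with $\mathbb E_ie^{a\xi_i}\le e^{a^2/2}$ for all real $a$.

Put $N=\sum_{i\in\mathcal W}\xi_ix_i$. By (3), for each $v\in\mathbb R^d$,

$$\mathbb E\exp\Big(v^\top N-\tfrac12v^\top(V-\lambda I)v\Big)\le1.$$

Average over a centered Gaussian $v$ of covariance $I/\lambda$ and complete the square. This gives

$$\mathbb E\Big[\det(V/\lambda)^{-1/2}\exp\big(\tfrac12\|N\|_{V^{-1}}^2\big)\Big]\le1.$$

Since $\det(V/\lambda)\le(1+WR^2/\lambda)^d\le e^{dL}$, Markov's inequality gives $\|N\|_{V^{-1}}^2\le9dL$ except with probability $e^{-4dL}\le e^{-L}$. Finally, $\widetilde\theta-\mu=V^{-1}(\sigma_{\rm eff}N-\lambda\mu)$, so on this event

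$$\|\widetilde\theta-\mu\|_V\le\sigma_{\rm eff}\|N\|_{V^{-1}}+\sqrt\lambda\,S\le\bar\beta.\qquad\square$$

### B.4 Proof of Lemma 3.2

Drop the indices on $V$, $\widetilde V$, $\widehat\theta$, $\widetilde\theta$ and $\mu$. Put $P=UU^\top$ and $\mu^\perp=(I-P)\mu$. Since $V\preceq(\lambda+nR^2)I$, the hypothesis on $\widetilde V$ forces $\rho\le R^2$.

The map $\Pi=U(U^\top VU)^{-1}U^\top V$ is the orthogonal projection onto $\mathrm{range}(U)$ for the inner product defined by $V$. It sends $\widetilde\theta$ to $\widehat\theta$ and fixes $P\mu$. Therefore

$$\widehat\theta-P\mu=\Pi\big(\widetilde\theta-\mu+\mu^\perp\big).$$

This vector lies in $\mathrm{range}(U)$, where the hypothesis on $\widetilde V$ applies, and $\Pi$ does not increase $\|\cdot\|_V$. Hence

$$\sqrt{\lambda+\rho n}\,\|\widehat\theta-P\mu\|\le\|\widehat\theta-P\mu\|_V\le\bar\beta+\sqrt{\lambda+nR^2}\,\|\mu^\perp\|.$$

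As $1\le(\lambda+nR^2)/(\lambda+\rho n)\le R^2/\rho$, the triangle inequality gives

$$\|\widehat\theta-\mu\|\le\frac{\bar\beta}{\sqrt{\rho n}}+\frac{2R}{\sqrt\rho}\|\mu^\perp\|.\tag{9}$$

Every action's bonus lies between $0$ and $\bar\beta R/\sqrt{\rho n}$. The choice of $x_t$ thus ensures $(x-x_t)^\top\widehat\theta\le\bar\beta R/\sqrt{\rho n}$ for all $x\in\mathcal A_t$. Consequently

$$(x-x_t)^\top\mu\le\frac{\bar\beta R}{\sqrt{\rho n}}+2R\,\|\widehat\theta-\mu\|,$$

and substituting (9) proves the lemma. $\square$

### B.5 Proof of Theorem 4.1

By (3) and (4), except with probability $e^{-L}$, the sum of $-u_t^\top\mu_k$ over all probes of all segments is at most $S\sqrt{2TL}$. Assume this, the conclusion of Lemma 2.1, and that of Lemma 3.1 at every exploitation round. The total failure probability is at most $(4T+1)e^{-L}\le\delta$.

*Probe rounds.* Since $m_k\le c_0\ell_k^{2/3}+1$, the probe rounds cost, with their fees, at most

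$$Ac_0\sum_k\ell_k^{2/3}+AK+S\sqrt{2TL}.$$

*Exploitation rounds.* A segment that has any exploitation round satisfies $c_0\ell_k^{2/3}\le m_k\le\ell_k$. Its exploitation rounds have window sizes $n=0,1,2,\dots$ in turn. The first $n_0$ of them cost at most $2RS$ each.

Apply Lemma 3.2 to the rest, with $\rho=\rho_z$, so that $R/\sqrt\rho=\sqrt{r/\kappa_z}$. By Lemma 2.1 and (B), they cost at most

$$\sqrt{\frac r{\kappa_z}}\bigg(3\bar\beta\sum_{n=1}^{\ell_k}\frac1{\sqrt n}+4R\,a_0\Big\lceil\frac{\ell_k}{m_k}\Big\rceil\sum_{j=0}^{m_k}\frac\Gamma{\sqrt{j+1}}\bigg)\le\frac{B\,\ell_k}{\sqrt{m_k}}\le\frac B{\sqrt{c_0}}\,\ell_k^{2/3}.$$

Here the first sum is at most $2\sqrt{\ell_k}\le2\ell_k/\sqrt{m_k}$, which is the step that absorbs the ambient radius. The second sum is at most $\Gamma(2\sqrt{m_k+1}-1)\le2\Gamma\sqrt{m_k}$, and $\lceil\ell_k/m_k\rceil\le2\ell_k/m_k$.

Adding these costs and using $\sum_k\ell_k^{2/3}\le K^{1/3}T^{2/3}$ proves (1).

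*The original tuning.* Put $\Lambda=rd/(\lambda_{\min}^2\kappa_z)$. The original paper sets $c_0=(B''/2A)^{2/3}$, where $B''$, defined in its equation (13), equals $a_0RS\nu\sqrt\Lambda$ up to absolute constants and logarithms. Thus $c_0=\widetilde\Theta(\Lambda^{1/3})$.

Since $\lambda_{\min}\le S^2$, we have $B=\widetilde{\mathcal O}(\sqrt\Lambda)$ and $\Lambda\ge S^{-4}$. Hence $Ac_0+B/\sqrt{c_0}=\widetilde{\mathcal O}(\Lambda^{1/3})$. The terms $AK$ and $S\sqrt{2TL}$ are absorbed because $K$ and $\sqrt T$ are both at most $K^{1/3}T^{2/3}$.

Finally, the inequality that defines $T_0$, equation (17) of the original paper, has $4RSn_0K$ among the nonnegative terms on its left. Its right side is $3Ac_0K^{1/3}T^{2/3}$, which increases with $T$. So $2RSn_0K$ is absorbed for all $T\ge T_0$, and (2) follows. $\square$
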